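\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}

\title{A Sharp Lower Bound on the Number of Spatial Solves for Crank--Nicolson Optimal Control with Convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how many spatial solves are needed for the all-at-once Crank--Nicolson system of distributed optimal control, when the spatial matrix is only known to have a positive semi-definite symmetric part. We allow any randomized algorithm that accesses this matrix and its transpose through shifted solves or products. Let $n_t$ be the number of time steps, $\delta$ the tolerance, $t_f$ the final time, and $\beta$ the regularization parameter. For fixed $t_f$ and $\beta$, we prove that the worst-case cost is of order $n_t\log(1/\delta)$ as $\delta\to0$ with $\log(1/\delta)=o(n_t)$. If instead $t_f/\sqrt{\beta}\to\infty$ in this limit, the cost is asymptotic to $n_t\log(1/\delta)/\log(1+\sqrt2)$. Chebyshev iteration with the Schur complement approximation of Leveque and Pearson attains this constant. For methods that combine shifted solves linearly, with bounded coefficients and shifts in a compact subset of the open right half-plane, we prove the same lower bound on a bilinear finite element discretization of convection--diffusion in a channel. In contrast, the backward Euler system needs at most $2n_t+\mathcal{O}(\sqrt{n_t})$ solves for fixed $\delta$, $t_f$, and $\beta$.
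\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SPATIAL SOLVES FOR CRANK--NICOLSON OPTIMAL CONTROL}{SPATIAL SOLVES FOR CRANK--NICOLSON OPTIMAL CONTROL}

\section{Introduction}\label{sec1}

Most of the work in an all-at-once solver for time-dependent optimal control goes into shifted spatial problems. The matching strategy \cite{PSW,PW} organizes these into forward and backward sweeps through the time steps. Leveque and Pearson \cite{LP} developed this strategy for the Crank--Nicolson discretization of heat and convection--diffusion control, and proved that the preconditioned Schur complement has its eigenvalues in $[\frac12,1]$. Their proof needs only that the spatial matrix is \emph{accretive}, meaning that its symmetric part is positive semi-definite. It follows that $\mathcal{O}(n_t\log(1/\delta))$ spatial solves reach a tolerance $\delta$ on $n_t$ time steps.

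Because all time steps share one spatial matrix, one may hope to do much better by sharing work between them. This is the aim of low-rank methods \cite{SB}, and transformations in time \cite{BSM,FH,LW} give further freedom. The hope is sometimes justified. For the heat equation, $2n_t$ solves give the exact discrete solution. For backward Euler with any accretive matrix, we show that $2n_t+\mathcal{O}(\sqrt{n_t})$ solves reach any fixed tolerance. We ask here whether a similar saving is possible for Crank--Nicolson in the presence of convection.

We prove that it is not, for algorithms that use the spatial matrix as a black box. Their worst-case cost over accretive matrices is
\begin{equation}\label{headline}
(1+o(1))\,\frac{n_t\log(1/\delta)}{\log(1+\sqrt2)}
\qquad\text{as}\quad \delta\to0,\quad \frac{\log(1/\delta)}{n_t}\to0,\quad \frac{t_f}{\sqrt\beta}\to\infty,
\end{equation}
where $t_f$ is the final time and $\beta$ the regularization parameter. This is about $2.61$ solves per time step and decimal digit, and the approximation of \cite{LP} attains it. The proof uses a flow through a lossy junction. Crank--Nicolson is free of dissipation apart from a term of rank one, so its time derivative can be absorbed into the transport term. The control problem then contains almost $n_t$ independent copies of one stationary problem, and each copy must be paid for separately.

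The article is organized as follows. Section \ref{sec2} describes the linear system, the cost model, and earlier lower bounds. Section \ref{sec3} gives the upper bounds. In Section \ref{sec4} we construct and analyze the junction problem. In Section \ref{sec5} we derive a non-asymptotic lower bound and \eqref{headline}, and then transfer the bound, for a restricted class of methods, to finite element convection--diffusion problems.

\section{Problem Formulation}\label{sec2}

As in \cite{LP}, we minimize
\[
\frac12\int_0^{t_f}\|y-\widehat y\|_{L^2(\Omega)}^2\,{\rm d}t+\frac\beta2\int_0^{t_f}\|u\|_{L^2(\Omega)}^2\,{\rm d}t
\quad\text{subject to}\quad
\frac{\partial y}{\partial t}-\epsilon\nabla^2y+\mathbf{w}\cdot\nabla y=u,
\]
with initial and Dirichlet conditions, and a steady divergence-free wind $\mathbf{w}$. Let $M$ be the mass matrix, let $L_{\rm FE}$ be the (possibly stabilized) convection--diffusion matrix, and set $L=M^{-1/2}L_{\rm FE}M^{-1/2}$. Then $L+L^\top\succeq0$. We write $n=n_t$, $\tau=t_f/n$, and $\gamma=\beta^{-1/2}$.

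\subsection{The Crank--Nicolson system}\label{sec2_1}

Let $E\in\mathbb{R}^{n\times n}$ have ones on its first subdiagonal and zeros elsewhere. After elimination of the initial and final conditions, the optimality system in \cite[Sec.\,3.2]{LP} has the matrix
\[
\begin{bmatrix}\frac\tau2(I+E)\otimes M&\Lambda^\top\\ \Lambda&-\frac{\tau}{2\beta}(I+E)^\top\otimes M\end{bmatrix},
\qquad \Lambda=(I-E)\otimes M+\frac\tau2(I+E)\otimes L_{\rm FE}.
\]
We multiply the state by $(I+E)\otimes M^{1/2}$, the adjoint by $(I+E)^\top\otimes M^{1/2}$, and both block rows by $\frac2\tau I\otimes M^{-1/2}$. This gives
\begin{equation}\label{system}
\begin{bmatrix}I&\cL^\top\\ \cL&-\gamma^2I\end{bmatrix}
\begin{bmatrix}\by\\ \bp\end{bmatrix}=\begin{bmatrix}\bb_1\\ \bb_2\end{bmatrix},
\quad \cL=D\otimes I+I\otimes L,\quad D=\frac2\tau(I-E)(I+E)^{-1},
\end{equation}
which is congruent to the symmetrized system of \cite{LP}; the matrix $D$ also appears in \cite{FH,LW}. For zero initial and boundary data we have $\bb_2=\mathbf0$, and every $\bb_1$ arises from some desired state. The Schur complement and its approximation from \cite{LP} become
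\[
S=\gamma^2I+\cL\cL^\top,\qquad \widehat S=(\cL+\gamma I)(\cL+\gamma I)^\top .
\]
We call $(\widetilde\by,\widetilde\bp)$ a \emph{$\delta$-solution} if
\begin{equation}\label{accuracy}
\|\widetilde\by-\by\|^2+\|\widetilde\bp-\bp\|_S^2\le\delta^2\|\bb\|_*^2,
\qquad \|\bb\|_*^2:=\|\bb_1\|^2+\|\bb_2\|_{S^{-1}}^2 .
\end{equation}
By the eigenvalue bounds in \cite[Sec.\,4]{LP}, this is equivalent to a bound on the relative preconditioned residual, up to an absolute factor in $\delta$. Our lower bounds use only the case $\bb_2=\mathbf0$ and the error in the state.

\subsection{Cost model and earlier lower bounds}\label{sec2_2}

A \emph{black-box algorithm} is given $n$, $t_f$, $\beta$, $\delta$, and the right-hand side. It learns about $L$ by choosing a shift $\sigma$ and a vector $v$, and asking for one of
\[
(L+\sigma I)^{-1}v,\qquad (L^\top+\sigma I)^{-1}v,\qquad Lv,\qquad L^\top v.
\]
If the shifted matrix is singular, it is told so. A real request counts as one \emph{solve}, and a complex request counts as two. The choices may be adaptive and random, and all other (measurable) computations are exact and free. We denote by $Q=Q(n,t_f,\beta,\delta)$ the least number of solves with which such an algorithm finds a $\delta$-solution with probability at least $\frac12$, for every real accretive $L$ of any dimension and every right-hand side.

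The model includes block substitution, circulant preconditioners that lead to shifted solves, and rational Krylov projection in space, with any outer iteration. It excludes methods that read the entries of $L$, coarsen in space, or treat a coupled state--adjoint problem as a single solve.

Lower bounds for deterministic linear solvers using matrix--vector products go back to Nemirovsky and Yudin \cite{NY}. For randomized algorithms, Derezi\'nski, Epperly, and Meyer \cite{DEM} proved that order $\kappa\log(1/\delta)$ products are needed at condition number $\kappa$, building on the Krylov simulation argument of \cite{Chewi}; see also \cite{Chen,Shamir}. These results concern one right-hand side and give no growth with $n_t$. We know of no earlier lower bound on the total number of spatial solves for \eqref{system}.

\section{Upper Bounds}\label{sec3}

Throughout the article we set $g=\log(1+\sqrt2)$.

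\subsection{Crank--Nicolson discretization}\label{sec3_1}

The following count combines the eigenvalue bound of \cite{LP} with Eisenstat's device \cite{Eisenstat} for avoiding products. Expanding $D=\frac2\tau(I-2E+2E^2-\cdots)$ gives
\begin{equation}\label{split}
D=D_0+D_1,\qquad (D_0)_{ij}=\frac2\tau(-1)^{i-j}\,{\rm sign}(i-j),\qquad D_1=\frac2\tau\mathbf{a}\mathbf{a}^\top,
\end{equation}
where $\mathbf{a}_i=(-1)^i$ and $D_0$ is skew-symmetric. Hence $\cL$ is accretive. Define
\[
\cR=(\cL+\gamma I)^{-1},\qquad \cC=(\cL-\gamma I)\cR=I-2\gamma\cR .
\]
Then $\|\cC\|\le1$, and $\cR S\cR^\top=\frac12(I+\cC\cC^\top)$ has its eigenvalues in $[\frac12,1]$. Applying $\cR$ or $\cR^\top$ is a sweep of $n$ solves with shift $\gamma+2/\tau$. We may rewrite \eqref{system} as
\begin{equation}\label{reduced}
\tfrac12(I+\cC\cC^\top)\bz=\bb_1-\cR(\gamma\bb_1+\bb_2),\qquad
\bp=\cR^\top\bz,\qquad \by=\bb_1-\bz+\gamma\bp .
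\end{equation}
Take $k$ Chebyshev steps for $\bz$, starting from zero. They use $2k-2$ sweeps, and two more are needed for the right-hand side and for $\widetilde\bp$. The error satisfies $\|\widetilde\bp-\bp\|_S\le\|\bp\|_S/T_k(3)\le2e^{-2kg}\|\bp\|_S$, with $T_k$ the Chebyshev polynomial. Since $\cL\cL^\top\preceq S$, we also have
\[
\|\widetilde\by-\by\|=\|\cL^\top(\widetilde\bp-\bp)\|\le\|\widetilde\bp-\bp\|_S,\qquad
\|\bp\|_S=\|\cL\bb_1-\bb_2\|_{S^{-1}}\le\sqrt2\,\|\bb\|_* .
\]
Thus \eqref{accuracy} holds once $4e^{-2kg}\le\delta$, which gives the following bound.

\begin{proposition}\label{upper}
For $0<\delta<1$, we have $Q\le n\,(g^{-1}\log(4/\delta)+2)$.
\end{proposition}

\begin{remark}
If $L=L^\top$, then in the unknowns $(\by,\gamma\bp)$ the system is equivalent to one with the matrix
\[
\begin{bmatrix}D&-\gamma I\\ \gamma I&D^\top\end{bmatrix}\otimes I+I\otimes L .
\]
A real Schur decomposition of the first factor, as in \cite{BS}, solves it exactly at a cost of $2n$. A superlinear lower bound therefore requires a non-symmetric $L$.
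\end{remark}

\subsection{Backward Euler discretization}\label{sec3_2}

Let $Q^E$ be defined like $Q$, but with the accretive matrix $D=(I-E)/\tau$ in \eqref{system}. Now
\[
\cR=\sum_{j\ge0}E^j\otimes B_j,\qquad B_j=\tau\big((1+\gamma\tau)I+\tau L\big)^{-j-1},\qquad \sum_{j\ge0}\|B_j\|\le\frac1\gamma .
\]
For $0<\alpha<1$, replace $E$ by the $\alpha$-circulant $E_\alpha=E+\alpha e_1e_n^\top$, as is common in parallel-in-time methods \cite{FH,LW}. Since $\|E_\alpha^j-E^j\|\le\alpha$ for all $j$, this changes $\cR$ by at most $\alpha/\gamma$.

A scaled Fourier matrix with condition number at most $1/\alpha$ diagonalizes $E_\alpha$. It reduces the modified $\cR$ to the blocks $(L+(\gamma+d_j)I)^{-1}$, $-n/2<j\le n/2$, where
\[
d_j=\frac{1-\alpha^{1/n}e^{2\pi{\rm i}j/n}}{\tau},\qquad
{\rm Re}\,d_j\ge\frac{\min\{1,1-\cos(2\pi j/n)\}}{\tau}\ge\frac{4j^2}{nt_f}.
\]
The blocks with $|j|>\sqrt{\gamma t_fn}/(2\alpha)$ have norm at most $\alpha^2/\gamma$, and we replace them by zero. The result is a real matrix $\widetilde\cR$ with $\gamma\|\widetilde\cR-\cR\|\le2\alpha$. Applying it or its transpose costs at most $2\sqrt{\gamma t_fn}/\alpha+2$ solves.

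Run the method of Section \ref{sec3_1} with tolerance $\delta/2$, using $\widetilde\cR$ in the $2k-2$ inner sweeps and keeping the two outer sweeps exact. The iterate $\widetilde\bz$ is a fixed polynomial in $\cC\cC^\top$ applied to a vector of norm at most $\sqrt2\,\|\bb\|_*$. A change in $\widetilde\bz$ changes each of $\widetilde\by$ and $\widetilde\bp$ by at most the same amount, in the norms of \eqref{accuracy}. Hence a value of $\alpha$ depending only on $\delta$ yields a $\delta$-solution, and we obtain the following result.

\begin{proposition}\label{euler}
For $0<\delta<1$, there is a constant $C_\delta$, depending only on $\delta$, such that $Q^E\le2n+C_\delta(\sqrt{\gamma t_fn}+1)$.
\end{proposition}

\section{A Transport Problem with a Junction}\label{sec4}

Our construction has a free parameter $\lambda>0$. We set
\begin{gather*}
\ell=\frac\lambda\gamma,\qquad \theta=\sqrt{\frac{\lambda}{\gamma t_f}},\qquad c=\tanh\lambda,\\
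g_\lambda={\rm arsinh}(\coth\lambda),\qquad a_\lambda=\frac12\Big(1-\frac{2\lambda}{\sinh2\lambda}\Big),
\end{gather*}
and, with $\log_+=\max\{\log,0\}$,
\begin{equation}\label{mnu}
m=\Big\lceil n\Big(1-\frac52\theta\Big)-\log_+\frac{7n^2}{\gamma t_f\delta}-2\Big\rceil,
\qquad
\nu_*=m\Big(\frac{1}{g_\lambda}\log\frac{a_\lambda}{4\delta}-2\Big).
\end{equation}
The number $m$ will count the independent stationary problems, and $\nu_*$ will be our lower bound.

\begin{assumption}\label{ass}
The parameters $n\ge1$, $t_f,\beta,\lambda>0$, and $0<\delta<1$ are such that $m\ge1$.
\end{assumption}

\subsection{The stationary problem}\label{sec4_1}

Let $\cH=L^2(-\ell,\ell)$ and $s\in[-1,1]$. Define $L_su=u'$ for functions that are in $H^1$ on each half of the interval and satisfy
\[
u(-\ell)=0,\qquad u(0+)=s\,u(0-).
\]
This operator is accretive, since $2\langle L_su,u\rangle=u(\ell)^2+(1-s^2)u(0-)^2$. The resolvent $(L_s+\sigma)^{-1}$ has the kernel $e^{-\sigma(x-x')}$ for $x'<x$, multiplied by $s$ if $x'<0<x$. Therefore
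\begin{equation}\label{affine}
(L_s+\sigma)^{-1}=(L_0+\sigma)^{-1}+s\,Y_\sigma ,
\end{equation}
where the first term acts on the two halves separately, and $Y_\sigma$ has rank one and maps the left half to the right half.

Define the following functions, each extended by zero to the other half:
\[
\phi(x)=\frac{\sinh\gamma(x+\ell)}{\sinh\lambda}\quad(x<0),\qquad
\chi(x)=\frac{\cosh\gamma(\ell-x)}{\cosh\lambda}\quad(x>0).
\]
With $\widehat\phi=\phi/\|\phi\|$, let $(\eta,\zeta)$ solve the stationary optimality system
\begin{equation}\label{stationary}
\eta+L_s^*\zeta=\widehat\phi,\qquad L_s\eta-\gamma^2\zeta=0 .
\end{equation}
Thus $\eta$ represents the functional $\langle\widehat\phi,\cdot\rangle$ in the inner product $\langle u,v\rangle+\gamma^{-2}\langle L_su,L_sv\rangle$ on the domain of $L_s$.

Integration by parts shows that, in this inner product, $\phi+s\chi$ is orthogonal to the subspace $\{u(0-)=0\}$ and has squared norm $\gamma^{-1}(c^{-1}+cs^2)$. That subspace has codimension one, and neither it nor the inner product on it depends on $s$. Its contribution to $\langle\widehat\phi,\eta\rangle$ is therefore a constant $f_0$. Direct integration gives $\gamma c\|\phi\|^2=a_\lambda$, and so
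\begin{equation}\label{f}
f(s):=\langle\widehat\phi,\eta\rangle=f_0+\frac{\gamma\|\phi\|^2}{c^{-1}+cs^2}=f_0+\frac{a_\lambda}{1+c^2s^2}.
\end{equation}

\subsection{Decoupling of the time steps}\label{sec4_2}

We now consider \eqref{system} with $L=L_s$, on $\mathbb{R}^n\otimes\cH=L^2((-\ell,\ell);\mathbb{R}^n)$. The orthogonal matrices $e^{-xD_0}$ remove the skew-symmetric part of the time derivative, because
\begin{equation}\label{gauge}
(D_0+\partial_x)\big(u(x)e^{-xD_0}v\big)=u'(x)\,e^{-xD_0}v,\qquad v\in\mathbb{R}^n .
\end{equation}
We need a large space of vectors $v$ on which the remaining part $D_1$ is negligible.

The matrix with entries ${\rm sign}(i-j)$ is skew-circulant, with eigenvalues $\sum_{k=1}^{n-1}z^k=(1+z)/(1-z)$ for $z^n=-1$. By \eqref{split}, the eigenvalues of $D_0$ are thus
\[
{\rm i}\omega_j,\qquad \omega_j=\frac2\tau\cot\frac{(2j-1)\pi}{2n},\qquad j=1,\ldots,n.
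\]
Set $\omega_*=1/(\tau\theta)$, so that $\ell\omega_*=n\theta$. If $\omega_j>\omega_*$, then $(2j-1)\pi/(2n)<2\theta$. By symmetry, at most $4n\theta/\pi+1\le1.3\,n\theta+1$ indices have $|\omega_j|>\omega_*$. Let $\mathcal{F}$ consist of the vectors $v$ in the real invariant subspace for the other indices that satisfy
\[
\mathbf{a}^\top D_0^kv=0\quad(0\le k<k_*),\qquad
k_*=\Big\lceil1.2\,n\theta+\log_+\frac{7n^2}{\gamma t_f\delta}\Big\rceil .
\]
Counting the conditions gives $\dim\mathcal{F}\ge m$.

We use Bernstein's theorem \cite[Theorem 8.2]{ATAP}: a function that is analytic and bounded by $C$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$ is within $2C\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ on $[-1,1]$. Take $\varrho=e$ and $|x|\le\ell$. Then $e^{-{\rm i}x\omega}$ is approximated on $|\omega|\le\omega_*$ by a polynomial of degree less than $k_*$, with error at most
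\[
\frac{2e}{e-1}\,e^{n\theta\sinh1-k_*}\le\frac{\gamma t_f\delta}{2n^2}.
\]
For $v\in\mathcal{F}$ the polynomial contributes nothing to $\mathbf{a}^\top e^{-xD_0}v$. Since $\frac2\tau\|\mathbf{a}\|^2=2n^2/t_f$, we obtain
\begin{equation}\label{small}
\|D_1e^{-xD_0}v\|\le\gamma\delta\|v\|,\qquad v\in\mathcal{F},\quad |x|\le\ell .
\end{equation}

Let $G_s$ map $\bb_1$ to the state $\by$ when $L=L_s$ and $\bb_2=\mathbf0$. Define an isometry $J:\mathbb{R}^n\to\mathbb{R}^n\otimes\cH$ by $(Jv)(x)=\widehat\phi(x)e^{-xD_0}v$. By \eqref{stationary} and \eqref{gauge}, the pair
\[
\by_0=\eta(x)e^{-xD_0}v,\qquad \bp_0=\zeta(x)e^{-xD_0}v
\]
solves \eqref{system} with right-hand side $(Jv+D_1\bp_0,\;D_1\by_0)$. Testing \eqref{system} with $(\by,-\bp)$ gives the stability estimate
\[
\|\by\|^2+\gamma^2\|\bp\|^2\le\|\bb_1\|^2+\gamma^{-2}\|\bb_2\|^2,
\]
and in the same way $\|\eta\|^2+\gamma^2\|\zeta\|^2\le1$. For $v\in\mathcal{F}$, \eqref{small} therefore yields
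\[
\|G_sJv-\by_0\|^2\le\delta^2\big(\gamma^2\|\zeta\|^2+\|\eta\|^2\big)\|v\|^2\le\delta^2\|v\|^2 .
\]
Finally, $J^*\by_0=f(s)v$ by \eqref{f}. This establishes the decoupling on which both lower bounds rest.

\begin{lemma}\label{decouple}
Under Assumption \ref{ass}, there are orthonormal $v_1,\ldots,v_m\in\mathbb{R}^n$ such that the matrix with entries $F_{ij}(s)=\langle Jv_j,G_sJv_i\rangle$ satisfies
\[
\|F(s)-f(s)I\|_2\le\delta\qquad\text{for all }s\in[-1,1].
\]
\end{lemma}

\subsection{Approximation by matrix polynomials}\label{sec4_3}

In view of \eqref{affine}, a solve amounts to one multiplication by $s$. We therefore consider chains of spaces of vector polynomials
\begin{equation}\label{chain}
\cV_0=\mathbb{C}^m,\qquad \cV_k=\cV_{k-1}+{\rm span}\{s\,q_k(s)\},\quad q_k\in\cV_{k-1}.
\end{equation}
We say that an $m\times m$ matrix polynomial $P$ has \emph{length at most $\nu$} if all its columns lie in one such space $\cV_\nu$. We bound the distance from $P$ to $fI$ by applying the classical Bernstein--Walsh argument to a determinant.

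Let $H(s)$ have the columns $sq_1,\ldots,sq_\nu$. Then $H=s(B+HN)$ and $P=P_0+HC$ for constant matrices $B$, $C$, $P_0$, $N$, with $N$ strictly upper triangular. Hence $P=P_0+sB(I-sN)^{-1}C$ and $\det(I-sN)=1$, so
\[
\det(fI-P)=\det\begin{bmatrix}fI-P_0&sB\\ C&I-sN\end{bmatrix}=\mathcal{O}(|s|^\nu)\qquad\text{as }|s|\to\infty .
\]
By \eqref{f}, $X(s)=a_\lambda^{-1}(1+c^2s^2)(f(s)I-P(s))$ is a matrix polynomial with $X({\rm i}/c)=I$. Its determinant has degree at most $\nu+2m$.

Substitute $s=(z+z^{-1})/2$, under which $z_0=-{\rm i}e^{-g_\lambda}$ corresponds to ${\rm i}/c$. Let $\mu$ be the image under $z\mapsto{\rm Re}\,z$ of the Poisson measure of the unit circle at $z_0$. It is a symmetric probability measure on $[-1,1]$, with full support and no atoms. The function $z^{\nu+2m}\det X$ is a polynomial in $z$, so the logarithm of its modulus is subharmonic. This gives the first inequality in
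\[
-(\nu+2m)g_\lambda\le\int\log|\det X|\,{\rm d}\mu\le m\log\|X\|_\mu,
\qquad \|X\|_\mu^2:=\frac1m\int\|X\|_F^2\,{\rm d}\mu .
\]
The second follows from $|\det X|^{2/m}\le\|X\|_F^2/m$ and Jensen's inequality. As $1+c^2s^2\le2$ on $[-1,1]$, we arrive at the following lemma.

\begin{lemma}\label{determinant}
If $P$ has length at most $\nu$, then
\[
\|P-fI\|_\mu\ge\rho_\nu:=\frac{a_\lambda}{2}\,e^{-g_\lambda(\nu/m+2)} .
\]
In particular, $\rho_\nu>2\delta$ whenever $\nu<\nu_*$.
\end{lemma}

\subsection{Approximation of the spatial operator}\label{sec4_4}

To pass from $L_s$ to matrices we need a continuity property. Let $L$ be maximal accretive on a Hilbert space, and let $L^{(k)}$ be maximal accretive on closed subspaces of it. We extend resolvents and solution operators by zero on the orthogonal complements. We write $L^{(k)}\to L$ if the resolvents and their adjoints converge strongly for all ${\rm Re}\,\sigma>0$. The resolvents have norm at most $1/{\rm Re}\,\sigma$, so by the resolvent identity this convergence is locally uniform in $\sigma$.

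The operator $G:\bb_1\mapsto\by$ for \eqref{system} with $\bb_2=\mathbf0$ equals $\gamma^2(\gamma^2+\cL^*\cL)^{-1}$. Thus
\[
G=2\gamma^2\cR(I+\cC^*\cC)^{-1}\cR^*,\qquad
\cR=\sum_{j=0}^{n-1}\Big(\frac2\tau I-D\Big)^j\otimes\Big(L+\gamma+\frac2\tau\Big)^{-j-1},
\]
with $\cC=I-2\gamma\cR$. Strong convergence is preserved by products of uniformly bounded operators, and by inversion of operators bounded below by $I$. We deduce:

\begin{lemma}\label{continuity}
If $L^{(k)}\to L$, then the corresponding operators $G^{(k)}$ converge strongly to $G$. All of them have norm at most one.
\end{lemma}

\section{Lower Bounds}\label{sec5}

In this section Assumption \ref{ass} holds, and $\nu$ is an integer with $0\le\nu<\nu_*$.

\subsection{Randomized black-box algorithms}\label{sec5_1}

We first discretize the junction problem. Divide each half of $(-\ell,\ell)$ into $n_c$ cells of width $h$, and identify the piecewise constant functions isometrically with $\mathbb{R}^{2n_c}$. The upwind discretization of $L_s$ is $L_s^h=h^{-1}(I-E^h_s)$, where $E^h_s$ is the lower shift with its entry $(n_c+1,n_c)$ replaced by $s$.

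The resolvent kernel of $L_s^h$ on cells $i\ge j$ is $(1+\sigma h)^{-(i-j+1)}$, multiplied by $s$ if $j\le n_c<i$. For ${\rm Re}\,\sigma>0$ it converges boundedly and almost everywhere to the kernel of $(L_s+\sigma)^{-1}$. The resolvents thus converge in the Hilbert--Schmidt norm, and $L_s^h\to L_s$ as $h\to0$.

Let $J_h$ be $J$ followed by projection onto the piecewise constants, and set $F^h_{ij}(s)=\langle J_hv_j,G^h_sJ_hv_i\rangle$, where $G_s^h$ is the solution operator for $L_s^h$. These functions are continuous in $s$. Lemma \ref{continuity} and dominated convergence give $\|F^h-F\|_\mu\to0$. By Lemmas \ref{decouple} and \ref{determinant}, we may fix $h$ and $\delta'>\delta$ such that
\begin{equation}\label{gap}
\|P-F^h\|_\mu\ge\delta'\qquad\text{for every }P\text{ of length at most }\nu .
\end{equation}

\emph{The instance.} For $d\ge m$ and $Z\in\mathbb{R}^{d\times d}$ with $\|Z\|\le1$, define
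\begin{equation}\label{instance}
L=L_0^h\otimes I_d-\frac1h\,e_{n_c+1}e_{n_c}^\top\otimes Z,\qquad
\bb_1=\sum_{i=1}^m(J_hv_i)\otimes e_i,\qquad \bb_2=\mathbf0 .
\end{equation}
The block shift $I-hL$ is a contraction, so $L$ is accretive. Also $\|\bb_1\|^2\le m$. The matrix $L+\sigma I$ is singular only for $\sigma=-1/h$. For every other $\sigma\in\mathbb{C}$, the matrix $R=(L^h_0+\sigma I)^{-1}$ satisfies $e_{n_c}^\top Re_{n_c+1}=0$, and hence
\[
(L+\sigma I)^{-1}=R\otimes I_d+\frac1h\,(Re_{n_c+1})(e_{n_c}^\top R)\otimes Z .
\]
Every real request can therefore be answered with one product with $Z$ or $Z^\top$, and every complex request with two.

Take $Z=U\Sigma V^\top$, where $U$ and $V$ are independent Haar-distributed orthogonal matrices. The matrix $\Sigma$ is deterministic and diagonal, with entries in $[-1,1]$ whose empirical distribution tends to $\mu$ as $d\to\infty$. From the exact state we extract the vectors $x_j=((J_hv_j)^\top\otimes I_d)\by$, $j=1,\ldots,m$, and from the computed state the analogous vectors $\widetilde x_j$. As $\|J_h\|\le1$,
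\begin{equation}\label{extract}
\|\widetilde\by-\by\|^2\ge\sum_{j=1}^m\|\widetilde x_j-x_j\|^2 .
\end{equation}
Changing basis by $V$ in the left cells and by $U$ in the right cells turns $L$ into the direct sum of the $L^h_s$ over the diagonal entries $s$ of $\Sigma$. Since $J_hv_i$ is supported in the left cells,
\begin{equation}\label{exact}
V^\top x_j=\sum_{i=1}^mF^h_{ij}(\Sigma)\,\xi_i,\qquad \xi_i=V^\top e_i .
\end{equation}

\emph{The vectors produced by an algorithm.} Fix a deterministic algorithm using at most $\nu$ products with $Z$ or $Z^\top$. The next step adapts the simulation idea of \cite{Chewi,DEM,Shamir} so as to preserve the exact number of products.

List, in order of appearance, the vectors $e_1,\ldots,e_m$, the input and the answer of each product, and $\widetilde x_1,\ldots,\widetilde x_m$. Inputs of $Z^\top$ and answers of $Z$ are called $U$-vectors, and all the others are called $V$-vectors. The \emph{coordinates} of a listed vector $x$ are $U^\top x$ or $V^\top x$, respectively. We reveal each vector together with its coordinates. Each step reveals the action of $U$, $V$, or a transpose on a vector determined by the past. Conditionally on the past, $U$ and $V$ therefore remain independent and Haar-distributed subject to the revealed values.

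The coordinates of an answer are $\Sigma$ times those of the input. Any other listed vector is determined by the past. If it lies outside the span of the earlier vectors of its type, we normalize its component orthogonal to that span and call the coordinates of this component a \emph{seed}. There are at most $\nu+2m$ seeds $\xi_l$, and the first $m$ are those in \eqref{exact}. Conditionally on the past, a seed is uniform on the unit sphere of a subspace of codimension at most $\nu+2m$.

By induction, the coordinates of each listed vector have the form $\sum_lq_l(\Sigma)\xi_l$, with polynomials $q_l$ of degree at most $\nu$. Moreover, after $k$ products, the vector $(q_1,\ldots,q_m)^\top$ lies in a space $\cV_k$ as in \eqref{chain}. Indeed, a product multiplies one such vector by $s$, while a seed beyond the first $m$ contributes zero to it. With \eqref{exact}, this gives
\[
V^\top(\widetilde x_j-x_j)=\sum_l r_{lj}(\Sigma)\,\xi_l,\qquad r_{lj}=P_{lj}-F^h_{lj}\quad\text{for }l\le m,
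\]
where $P$ is random and has length at most $\nu$. All the $r_{lj}$ lie in the fixed finite-dimensional space spanned by the entries of $F^h$ and the polynomials of degree at most $\nu$. Let $\{w_a\}$ be an $L^2(\mu)$-orthonormal basis of this space.

For $A=w_a(\Sigma)w_b(\Sigma)$, the conditional uniformity of the seeds shows that
\[
\xi_l^\top A\xi_l-\frac{{\rm tr}\,A}{d}\qquad\text{and}\qquad \xi_l^\top A\xi_{l'}\quad(l'<l)
\]
have second moments $\mathcal{O}(1/d)$, with constants independent of the algorithm. Further, ${\rm tr}\,A/d\to\int w_aw_b\,{\rm d}\mu$. The Gram matrix of the vectors $w_a(\Sigma)\xi_l$ has bounded size, so its distance from the identity tends to zero in probability. This controls all their linear combinations at once, however large the coefficients are. By \eqref{gap}, with probability tending to one,
\[
\sum_j\|\widetilde x_j-x_j\|^2\ge(1-o(1))\sum_{l,j}\int r_{lj}^2\,{\rm d}\mu\ge(1-o(1))\,m\,(\delta')^2>m\delta^2 .
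\]
The estimate is uniform over deterministic algorithms, so it also holds after averaging over the random choices of a randomized one. Together with \eqref{extract} and $\|\bb_1\|^2\le m$, this proves our main result.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $m$ be as in \eqref{mnu}. Then
\[
Q\ge\nu_*=m\Big(\frac{1}{g_\lambda}\log\frac{a_\lambda}{4\delta}-2\Big).
\]
More precisely, for every randomized black-box algorithm using fewer than $\nu_*$ solves, there are instances \eqref{instance} on which the probability that $\|\widetilde\by-\by\|\le\delta\|\bb_1\|$ is arbitrarily small.
\end{theorem}

Suppose now that $\delta\to0$ and $\log(1/\delta)=o(n)$. For fixed $\gamma t_f$, the choice $\lambda=\gamma t_f/25$ gives $m=n/2-o(n)$. If $\gamma t_f\to\infty$, the choice $\lambda=\sqrt{\gamma t_f}$ gives $m=n-o(n)$, $g_\lambda\to g$, and $a_\lambda\to\frac12$. Comparison with Proposition \ref{upper} yields:

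\begin{corollary}\label{sharp}
Let $\delta\to0$ and $\log(1/\delta)=o(n_t)$. If $t_f$ and $\beta$ are fixed, then $Q=\Theta(n_t\log(1/\delta))$. If $t_f/\sqrt\beta\to\infty$, then
\[
Q=(1+o(1))\,\frac{n_t\log(1/\delta)}{\log(1+\sqrt2)} .
\]
\end{corollary}

\begin{remark}
Consider a black-box iteration that costs $kn_t$ solves per step, plus $\mathcal{O}(n_t)$ in total for starting and finishing. Suppose that its error after $j$ steps is at most $C\rho^j\|\bb\|_*$, with all constants independent of $n_t$, $\beta$, and the accretive matrix $L$. Corollary \ref{sharp} forces $\rho\ge(\sqrt2-1)^k$. For $k=2$ this is exactly the Chebyshev factor of the interval $[\frac12,1]$. A more expensive preconditioner may reduce the iteration count, but it cannot improve the worst-case rate per solve.
\end{remark}

\begin{remark}
Letting $n_t\to\infty$ and then $\delta\to0$, Theorem \ref{main} gives at least $(1-\frac52\theta)\log(10)/g_\lambda$ solves per time step and decimal digit. Take $t_f=2$ and $\beta=10^{-2},10^{-4},10^{-6}$, as in the tests of \cite{LP}, with $\lambda=\frac34,\frac32,2$. The resulting bounds exceed $0.96$, $1.89$, and $2.33$, while the upper bound is below $2.62$. For backward Euler the same limit is zero, by Proposition \ref{euler}. This compares the two schemes at equal $n_t$, and does not affect the advantage of Crank--Nicolson in discretization error.
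\end{remark}

\subsection{Finite element convection--diffusion control}\label{sec5_2}

The matrix in \eqref{instance} contains a dense random block. We now show that the same obstruction occurs for the finite element matrices of \cite{LP}, with a narrow throat in a channel acting as the junction. A sparse matrix can be recovered from a few products, so here we restrict the operations that a method performs, while allowing it full knowledge of the problem.

Fix $\Gamma\ge1$ and let $\bb_2=\mathbf0$. A \emph{$\Gamma$-bounded scheme with $\nu$ solves} starts from the $n$ time blocks $u_1,\ldots,u_n$ of $\bb_1$, and computes
\[
u_{n+k}=(L+\sigma_kI)^{-1}\sum_{i<n+k}\alpha_{ki}u_i,\qquad k=1,\ldots,\nu,
\]
where $L$ may be replaced by $L^\top$ at any step. Each time block of $\widetilde\by$ is a linear combination of the $u_i$. All coefficients and shifts are complex numbers of modulus at most $\Gamma$, and ${\rm Re}\,\sigma_k\ge1/\Gamma$. They may depend on $L$ and $\bb_1$ in any way. The method of Section \ref{sec3_1} is of this form, with $\Gamma$ independent of $L$.

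Let $\mathcal{E}(L,\bb_1)$ be the least value of $\|\widetilde\by-\by\|$ over these schemes. Their parameters range over a compact set. By Section \ref{sec4_4}, $\mathcal{E}$ is therefore continuous under $L^{(k)}\to L$, with $\bb_1$ projected onto the corresponding subspaces. We shall establish
\begin{equation}\label{strict}
\mathcal{E}(L,\bb_1)>\delta\sqrt m,\qquad \|\bb_1\|\le\sqrt m,
\end{equation}
for a junction operator, and then preserve it through three successive approximations.

\emph{A diffusive junction.} On the rectangle $(x,\psi)\in(-\ell,\ell)\times(0,1)$, expand in the modes $\varphi_j=\sqrt2\sin(\pi j\psi)$. For $\kappa>0$, let $L$ act on mode $j\ge1$ as $L_{s_j}$, where $s_j=e^{-\kappa\pi^2j^2}$, and define $Z\varphi_j=s_j\varphi_j$. Put $\pi_j=\mu(\{s_{j+m}<|s|\le s_j\})$ and, for $i=1,\ldots,m$,
\[
\xi_i=\sum_{j\equiv i\ ({\rm mod}\ m)}\sqrt{\pi_j}\,\varphi_j,\qquad \bb_1=\sum_{i=1}^m(Jv_i)\otimes\xi_i .
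\]
Let $\mu_i$ be the measure with masses $\pi_j$ at the points $s_j$, $j\equiv i\pmod m$. Its total mass is at most one, so $\|\bb_1\|\le\sqrt m$. As $\kappa\to0$, we have $s_m\to1$ and $\sup_j(s_j-s_{j+m})\to0$. Hence $\int w\,{\rm d}\mu_i\to\int w\,{\rm d}\mu$ for every even continuous $w$.

By \eqref{affine} and induction, the vectors of a scheme after $k$ solves are sums of terms $u(x)\sum_iq_i(Z)\xi_i$, with $q$ in a space $\cV_k$ as in \eqref{chain}. Only one new polynomial vector appears in each solve, because $Y_\sigma$ has rank one. Each factor $Z$ moves a term to the other half of the interval, so the terms on the left half involve only even polynomials.

Extracting components along the $Jv_j$ as in \eqref{extract}, and using that the $\xi_i$ involve disjoint sets of modes, we find an even $P$ of length at most $\nu$ such that
\[
\|\widetilde\by-\by\|\ge\Big(\sum_{i,j}\int|P_{ij}-F_{ij}|^2\,{\rm d}\mu_i\Big)^{1/2}
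\ge\Big(\sum_{i,j}\int|(P-fI)_{ij}|^2\,{\rm d}\mu_i\Big)^{1/2}-\delta\sqrt m .
\]
The last step uses Lemma \ref{decouple}, by which every row of $F-fI$ has norm at most $\delta$. The entries of $P-fI$ lie in a fixed finite-dimensional space of even continuous functions. On this space the ratio of the $L^2(\mu_i)$ and $L^2(\mu)$ norms tends to one uniformly. Lemma \ref{determinant} gives $\mathcal{E}\ge((1-o(1))\rho_\nu-\delta)\sqrt m$, so we may fix $\kappa$ such that \eqref{strict} holds.

\emph{Smoothing the junction.} Take smooth positive functions $k(x)$, constant near $\pm\ell$, that converge weakly to a point mass $\kappa$ at zero. On mode $j$, the operator
\[
L_{\rm sm}=\partial_x-k(x)\partial_\psi^2,\qquad u(-\ell,\psi)=0,
\]
has the resolvent kernel $\exp(-\sigma(x-x')-\pi^2j^2\int_{x'}^xk)$ for $x'<x$. This converges boundedly and almost everywhere to the kernel for $L_{s_j}$. The resolvents are bounded uniformly in $j$, so $L_{\rm sm}\to L$. We fix $k$ such that \eqref{strict} holds for $L_{\rm sm}$.

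\emph{The channel.} Set $r=k^{-1/2}$, and let $\Omega$ be the image of the rectangle under
\[
x_1=\int_0^x\frac{{\rm d}x'}{\sqrt\epsilon\,r(x')},\qquad x_2=\sqrt\epsilon\,r(x)\,\psi .
\]
This map has Jacobian one. It therefore identifies the two $L^2$ spaces, and the smooth wind $\mathbf{w}=\partial(x_1,x_2)/\partial x$ is divergence-free. The chain rule gives
\[
L_\epsilon:=-\epsilon\nabla^2+\mathbf{w}\cdot\nabla=\partial_x-k\,\partial_\psi^2-\epsilon^2(r\partial_x-\psi r'\partial_\psi)^2,
\]
which we equip with homogeneous Dirichlet conditions.

Let $u$ be a finite sum of terms $u_j(x)\varphi_j(\psi)$, with $u_j$ smooth and $u_j(-\ell)=0$. Let $\vartheta$ be a smooth cut-off that equals one near $x=\ell$ and is supported in a short interval on which $r$ is constant. Subtracting the usual outflow layer, we define
\[
u_\epsilon=u-\vartheta(x)\exp\Big(\frac{x-\ell}{\epsilon^2r(\ell)^2}\Big)u(\ell,\psi).
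\]
This function vanishes on the boundary. The exponential is annihilated by $\partial_x-\epsilon^2r(\ell)^2\partial_x^2$, tends to zero in $L^2$, and is exponentially small where $\vartheta$ is not locally constant. Hence $u_\epsilon\to u$ and $L_\epsilon u_\epsilon\to L_{\rm sm}u$ in $L^2$ as $\epsilon\to0$.

It follows that $(L_\epsilon+\sigma)^{-1}(L_{\rm sm}+\sigma)u\to u$. The functions $(L_{\rm sm}+\sigma)u$ are dense, so the resolvents converge strongly. The same argument with the two ends exchanged applies to the adjoints. Thus $L_\epsilon\to L_{\rm sm}$, and we fix $\epsilon>0$ such that \eqref{strict} holds for $L_\epsilon$.

\emph{The mesh.} Let $\Omega_h$ be the interior of the union of those squares of a uniform grid of size $h$ that lie in $\overline\Omega$. The $\mathbf{Q}_1$ functions vanishing on $\partial\Omega_h$, extended by zero, form a subspace of $H_0^1(\Omega)$. These spaces approximate every element of $H^1_0(\Omega)$ as $h\to0$. By C\'ea's lemma for the problem and its adjoint, the Galerkin operators converge to $L_\epsilon$ in the sense of Section \ref{sec4_4}.

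In an $L^2$-orthonormal basis, the Galerkin operator is $M^{-1/2}L_{\rm FE}M^{-1/2}$. The stabilization used in \cite{LP} vanishes for small $h$, because all patch P\'eclet numbers are then below one. Projection does not increase $\|\bb_1\|$, so \eqref{strict} holds for small $h$. We have proved the following theorem.

\begin{theorem}\label{fem}
Let Assumption \ref{ass} hold, let $0\le\nu<\nu_*$, and let $\Gamma\ge1$. Then there are a polygonal channel in $\mathbb{R}^2$ with a uniform $\mathbf{Q}_1$ mesh, a constant $\epsilon>0$, a smooth divergence-free wind, and a desired state with the following property. For the Crank--Nicolson system with zero initial and Dirichlet data, every $\Gamma$-bounded scheme with $\nu$ solves satisfies
\[
\|\widetilde\by-\by\|>\delta\|\bb_1\| .
\]
\end{theorem}

\begin{remark}
Both theorems are worst-case statements. The hard problems depend on $n_t$, $t_f$, $\beta$, and $\delta$, and in Theorem \ref{fem} also on $\Gamma$. We have not estimated their spatial dimension. Their data excite most of the temporal frequencies of the grid, so the bounds do not rule out savings for data that are smooth in time or of low rank, or for one fixed flow.
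\end{remark}

\section{Conclusions}\label{sec6}

We have bounded from below the total number of black-box spatial solves needed for Crank--Nicolson optimal control with an accretive spatial matrix. In the regime \eqref{headline}, the bound matches the cost of Chebyshev iteration with the Schur complement approximation of Leveque and Pearson, including the leading constant. For bounded linear schemes, the same bound holds on finite element convection--diffusion problems. The factor $\log(1/\delta)$ per time step disappears if the spatial matrix is symmetric, and it disappears as $n_t\to\infty$ if backward Euler is used. It remains open to find the exact constant for fixed $t_f/\sqrt\beta$, and the cost when $\log(1/\delta)$ is large compared with $n_t$.

\end{document}
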